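# Memoryless Compensation of Unknown Control Directions: A Static Wrapper and the Minimal Controller Order of Linear MIMO Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory a state-feedback controller needs when the control direction is unknown. We show that the adaptive variable of a modular sign compensator can be replaced by a function of the state. The unknown input matrix ranges over a known compact set of invertible matrices and may vary at any prescribed rate. We assume continuous data, a nominal Lyapunov inequality, and that the convex hull of the possible velocities excludes zero away from the origin. The resulting static wrapper gives uniform global asymptotic stability, and it preserves the control magnitude when the unknown matrix is orthogonal. We then consider a known stabilizable pair $(A,B)$, with $B$ injective, and all input matrices with singular values in $[1/\kappa,\kappa]$. The least order of a continuous time-invariant stabilizer is $0$, $1$ or $\infty$ according as $\det(-A)$ is positive, negative or zero. The first case has one exception: if $\operatorname{Im}B$ is $A$-invariant and $A$ has an eigenvalue with positive real part, the order is $1$ for large $\kappa$. Finally, for almost every linear plant with $n\ge4$ states and $m\ge2$ inputs, one static Lipschitz feedback is exponentially stabilizing for all $2^m$ constant actuator-sign patterns.

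**Keywords:** unknown control direction; static feedback; switching controllers; controller order; MIMO systems.

## 1. Introduction

A feedback law designed for one actuator polarity can destabilize the plant under the opposite polarity. With several inputs, the uncertainty may also include permuted or rotated channels. The usual remedies add something that evolves during operation, such as an adaptive gain, a switching logic or a clock.

The first remedy was Nussbaum's answer [3] to a question of Morse [2]. Monitoring functions and logic-based switching followed [4,5]. Gutiérrez-Oribio and Stefanou [1] recently made the search for the signs modular. They multiply a nominal control by a sign matrix $N(\theta)$, where $\theta$ is a nondecreasing auxiliary variable. The control magnitude is unchanged, and the nominal loop is recovered once the correct pattern is trapped. However, the extended system has a continuum of equilibria, and the switching thresholds grow exponentially. Resetting $\theta$ is left in [1] as future work.

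A second family of methods uses a time-driven signal, as in periodic switching functions [6] and extremum seeking [7,8]. The latter gives practical stability, including in its recent hybrid form [9]. Much less is known when there is neither memory nor a clock. The closest work is that of Ho-Mock-Qai and Dayawansa [10], who interleave feedback laws in the state space. They obtain simultaneous stability, without attractivity, for countable families of plants, and asymptotic stability for certain pairs of plants. In discrete time, robust stabilization is known to require nonlinear dynamic feedback in general [11].

This paper studies when the auxiliary variable can be removed altogether. Throughout, the state is measured, and asymptotic stability refers to the whole closed-loop state. The contributions are as follows.

1. If no mixture of sign errors and disturbances can stop the motion away from the origin, a static wrapper $N(x)$ gives uniform global asymptotic stability, with arbitrarily small overshoot of the nominal Lyapunov function (Theorem 1).
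2. For a known smooth plant with nonsingular drift Jacobian, and a globally stabilizing nominal law with Hurwitz linearization, this condition can be enforced by $m$ extra states that converge to zero (Theorem 2).
3. For known stabilizable linear plants and general input matrices, the minimal controller order is $0$, $1$ or $\infty$. Outside one explicit exceptional class, the sign of $\det(-A)$ decides which (Theorem 3).
4. For constant independent actuator signs, order zero suffices for almost every linear plant with $n\ge4$ and $m\ge2$ (Theorem 4 and Corollary 1).

Several tools are borrowed. The barrier formed by correctly signed stripes comes from periodic switching functions [6], and the ordered cover resembles patchy feedback [12]. Theorem 2 uses forwarding [13], and Theorem 4 uses the phase-modulated dither of [8]. Parity conditions are familiar from strong stabilization [14] and washout filters [15]. What is added here is the use of the plant's own motion as a local clock, the gluing of these clocks into one static law, and the resulting classification.

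## 2. Problem statement

Consider the system

$$\dot x=f(x,d)+G(x,d)S(t)u,\tag{1}$$

where $x\in\mathbb R^n$ includes the states of the nominal controller, $u\in\mathbb R^m$, and $d(\cdot)$ is a measurable disturbance with values in a compact set $D$. The maps $f$ and $G$ are continuous, and $f(0,d)=0$.

The unknown matrix $S(t)$ belongs to a known compact set $\mathcal K$ of invertible matrices. The main examples are the set $\mathscr S_m$ of diagonal sign matrices, studied in [1], and

$$\mathcal K_\kappa:=\{S:\ \|S\|\le\kappa,\ \|S^{-1}\|\le\kappa\},\qquad\kappa\ge1 .$$

Note that $\mathcal K_1$ is the orthogonal group $O(m)$. A signal $S(\cdot)$ is *$\Lambda$-admissible* if its total variation on every interval of length one is at most $\Lambda$. This allows both jumps and continuous drift.

**Assumption 1.** *There are a continuous nominal law $q$ with $q(0)=0$, a positive definite and radially unbounded $C^1$ function $V$, and a continuous positive definite function $W$, such that*

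$$\nabla V^\top(f+Gq)\le-W\qquad\text{for all }x,d.\tag{2}$$

Let $\mathcal N:=\operatorname{co}\{R^{-1}:R\in\mathcal K\}$. A *static wrapper* is a map $N:\mathbb R^n\setminus\{0\}\to\mathcal N$, used as

$$u=N(x)q(x),\qquad u(0)=0.\tag{3}$$

It is *smooth* if $N$ is $C^\infty$. It is *switching* if $N$ takes only values $R^{-1}$ with $R\in\mathcal K$, and locally only finitely many. For $\mathcal K\subset O(m)$, a switching wrapper satisfies $|u|=|q|$. For $\mathcal K=\mathscr S_m$, this holds in every channel.

Define

$$F(x,d,M):=f(x,d)+G(x,d)Mq(x),\qquad\mathcal M:=\{SN:S\in\mathcal K,\ N\in\mathcal N\}.$$

Solutions are understood in the sense of Krasovskii, which includes Filippov solutions. They exist locally and satisfy $\dot x=F(x,d,M(t))$ almost everywhere, for a measurable $M(t)\in\mathcal M$. One has $M(t)=S(t)N(x(t))$ whenever $N$ is continuous at $x(t)$.

**Assumption 2.** *For every $x\ne0$,*

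$$0\notin P(x):=\operatorname{co}\{F(x,d,M):d\in D,\ M\in\mathcal M\}.\tag{4}$$

Assumption 2 allows a wrong input direction to be strongly destabilizing. It only requires that, near each point, some coordinate keeps increasing.

**Remark 1.** In the notation of [1], $x=(\sigma,\nu)$ and $\dot\nu=f_2$. Suppose that the data there have the regularity assumed here. Then (4) holds wherever $f_2\neq0$, and also wherever the mismatch bound $\Psi$ of [1] satisfies $2\Psi<W$. Thus the small-mismatch condition of [1, Proposition 1] is needed only at the nonzero points of $\{f_2=0\}$.

## 3. Memoryless compensation control design

### 3.1 Static scheduler

Near each point we use a linear function $\theta=\eta^\top x$ as the scheduling variable, and we assign the candidate matrices periodically to thin stripes of $\theta$. If $\theta$ decreases under correct compensation, it cannot cross a correct stripe upwards. The next lemma makes this mechanism global.

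**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $\ell(x,d,M)$ and $\alpha(x)>0$ be continuous for $x\ne0$. Suppose that every $a\neq0$ admits $\eta_a\in\mathbb R^n$ such that, for all $d\in D$ and $M\in\mathcal M$,*

$$\eta_a^\top F(a,d,I)<0,\qquad\ell(a,d,M)+\alpha(a)<\eta_a^\top F(a,d,M).\tag{5}$$

*Then, for all $\Lambda\ge0$ and $\delta>0$, there are a switching wrapper and a smooth wrapper such that*

$$\int_{t_0}^{t_1}\ell\,dt\le\delta\max_{t\in[t_0,t_1]}V(x(t))\tag{6}$$

*for every $\Lambda$-admissible $S(\cdot)$, every $d(\cdot)$, and every solution that does not vanish on $[t_0,t_1]$.*

**Proof.** *Step 1: cells.* By (4), there is $\xi_a$ with $\xi_a^\top v\ge2$ on $P(a)$. Choose $0<r_a<|a|/4$ and $\rho_a>0$ so that, for $|x-a|\le2r_a$ and all $d,M$,

$$\bigl(\xi_a\pm2(x-a)\bigr)^\top F\ge1,\qquad\ell+\alpha\le\eta_a^\top F,\tag{7}$$

$$\eta_a^\top F<0\quad\text{whenever }\|M-I\|\le\rho_a.\tag{8}$$

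Put

$$h_a(x):=|\xi_a^\top(x-a)|+|x-a|^2-r_a^2 .$$

Cover each shell $2^j\le|x|\le2^{j+1}$, $j\in\mathbb Z$, by finitely many sets $\{h_a<0\}$ with centers in that shell. Enumerate all the centers as $a_1,a_2,\dots$, and index their data by $k$. The open balls $U_k$ of center $a_k$ and radius $2r_k$ form a locally finite family in $\mathbb R^n\setminus\{0\}$.

For numbers $\beta_k\in(0,r_k^2)$ to be fixed, define layers and cores by

$$Y_k:=\{|h_k|<\beta_k\},\qquad C_k:=\{h_k\le-\beta_k\}\cap\bigcap_{j<k}\{h_j\ge\beta_j\}.$$

Both lie in the closed ball $U_k'$ of center $a_k$ and radius $\sqrt2\,r_k$. The cores are compact and disjoint. Together with the layers, they cover $\mathbb R^n\setminus\{0\}$.

*Step 2: counting visits.* Let $J\subset[t_0,t_1]$ be a compact interval of length at most one. Let $c_k$ bound $|F|$ on $U_k$, and put $T_k:=\min\{1,r_k/(2c_k)\}$. Call a *passage* any component of $\{t\in J:x(t)\in U_k\}$ during which $x$ meets $U_k'$. A passage either equals $J$ or has length at least $T_k$. Hence there are at most $1/T_k$ passages.

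By (7), during a passage $h_k(x(t))$ is the maximum of a function with derivative at least $1$ and a function with derivative at most $-1$. It therefore takes each value at most twice, and the passage spends time at most $4\beta_k$ in $Y_k$.

The boundary of $C_k$ lies in level sets $\{h_j=\pm\beta_j\}$, for the finitely many $j$ such that $U_j$ meets $U_k$. Thus $\{t\in J:x(t)\in C_k\}$ is a union of at most $n_k$ intervals. The number $n_k$ is independent of the solution, of the wrapper and of the numbers $\beta_j$.

Define

$$e_k:=2^{-k}\min\Bigl\{T_k\inf_{U_k}\alpha,\ \delta\inf_{U_k}V\Bigr\}>0 .$$

Fix $\beta_k$ so small that $(4\beta_k/T_k)\sup|\ell+\alpha|\le e_k/2$, the supremum being over $U_k\times D\times\mathcal M$. The layer $Y_k$ then contributes at most $e_k/2$ to $\int_J|\ell+\alpha|$.

*Step 3: stripes.* Choose $\gamma_k>0$ such that $\|SR^{-1}-I\|\le\rho_k$ whenever $S,R\in\mathcal K$ and $\|S-R\|\le2\gamma_k$. Let $R_1,\dots,R_{l_k}\in\mathcal K$ be a $\gamma_k$-net.

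The variation bound splits $J$ into at most $1+\Lambda/\gamma_k$ intervals on which $S$ oscillates by at most $\gamma_k$. The time spent in $C_k$ therefore splits into at most $n_k':=n_k(1+\Lambda/\gamma_k)$ intervals, on each of which $S(t)$ stays within $2\gamma_k$ of a single $R_i$.

Put $\lambda_k:=e_k/(4n_k'l_k)$. Assign $R_i^{-1}$ to every stripe

$$\{x\in C_k:\ j\lambda_k\le\eta_k^\top x\le(j+\tfrac12)\lambda_k\},\qquad j\equiv i\pmod{l_k}.$$

The stripes of all the cores are compact, disjoint and locally finite. So there is a switching wrapper that takes the assigned value on a neighborhood of each stripe. Bump functions give a smooth wrapper with the same property.

Consider one of the above time intervals, with its matrix $R_i$. By (8), the derivative of $\eta_k^\top x(t)$ is negative at almost every time spent in a stripe labelled $R_i^{-1}$. Such a stripe cannot be crossed upwards. The net increase of $\eta_k^\top x$ over the interval is thus at most $2l_k\lambda_k$. By (7), the core $C_k$ contributes at most $2n_k'l_k\lambda_k=e_k/2$ to $\int_J(\ell+\alpha)$.

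*Step 4: summation.* We have shown that

$$\int_J(\ell+\alpha)\,dt\le\sum_{k:\ x(J)\cap U_k'\ne\emptyset}e_k .$$

If $J$ has length one, every index in the sum has a passage of length at least $T_k$. Then $e_k\le2^{-k}\int_J\alpha$, and so $\int_J\ell\le0$. For a shorter $J$, use $e_k\le2^{-k}\delta\max_JV$. Dividing $[t_0,t_1]$ into unit intervals and one remainder proves (6). ∎

For $x\ne0$, let $v_-(x)$ and $v_+(x)$ be the minimum and maximum of $|v|$ on $P(x)$. Under Assumption 2, the function $W_1:=v_-W/(4v_+)$, with $W_1(0):=0$, is continuous and positive definite.

**Theorem 1.** *Let Assumption 1 hold, and fix $\Lambda\ge0$ and $\varepsilon\in(0,1)$.*

*(a) Under Assumption 2, there are a switching wrapper and a smooth wrapper such that, for all $\Lambda$-admissible $S(\cdot)$ and all $d(\cdot)$, every maximal solution is complete and satisfies*

$$V(x(t))+\int_{t_0}^tW_1\,d\tau\le(1+\varepsilon)V(x(t_0)),\qquad t\ge t_0.\tag{9}$$

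*The origin is uniformly globally asymptotically stable. It is uniformly exponentially stable if $f$ and $q$ are linear in $x$, $G$ is independent of $x$, and $V$ and $W$ are quadratic.*

*(b) Suppose that $f$ and $G$ do not depend on $d$, that $\mathcal K\subset O(m)$, and that $\operatorname{rank}[f(x)\ \ G(x)]=m+1$ whenever $q(x)\ne0$. Then Assumption 2 holds, and the wrappers can be chosen so that (9) is replaced by*

$$V(x(t))+\int_{t_0}^t\Bigl((1-\varepsilon)W+\frac1\varepsilon|Mq-q|^2\Bigr)d\tau\le(1+\varepsilon)V(x(t_0)).\tag{10}$$

The signal $Mq$ is the input that actually reaches the plant. Hence (10) recovers both the nominal dissipation and the nominal input, up to $\varepsilon$, from the initial time on.

**Proof.** (a) Let $\xi$ be the unit vector in the direction of the point of least norm of $P(a)$. Then $v_-\le\xi^\top v\le v_+$ on $P(a)$. Take

$$\eta_a=\nabla V+\frac{W}{2v_+}\xi,\qquad\ell=\nabla V^\top F+W_1,\qquad\alpha=W_1/2 .$$

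We have $\eta_a^\top F(a,d,I)\le-W/2$ and $\eta_a^\top F\ge\nabla V^\top F+2W_1$, so (5) holds. Apply Lemma 1 with $\delta=\varepsilon/(1+\varepsilon)$. As long as $x\neq0$,

$$V(x(t))+\int_{t_0}^tW_1\,d\tau\le V(x(t_0))+\delta\max_{[t_0,t]}V .$$

Evaluating this at a maximizing time gives $\max V\le(1+\varepsilon)V(x(t_0))$, and (9) follows. A solution cannot leave the origin, as one sees by letting $t_0$ decrease to the last time at which $x=0$. So (9) holds on the whole domain of the solution, which is bounded and hence complete.

Estimate (9) gives uniform stability and boundedness. For initial states in a bounded set, it also bounds the time needed to reach $\{V\le c\}$, after which $V\le(1+\varepsilon)c$. This is uniform attractivity. In the linear case, homogeneity gives $W_1\ge c'V$ for some $c'>0$. Then

$$V(x(t_0+T))\le\frac{(1+\varepsilon)^2}{c'T}V(x(t_0)),$$

which implies exponential decay.

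(b) If $q(a)=0$, then $P(a)=\{f(a)\}$, and $f(a)\ne0$ by (2). Otherwise $f(a)\notin\operatorname{Im}G(a)$. So (4) holds. Take

$$\ell=\nabla V^\top F+(1-\varepsilon)W+\varepsilon^{-1}|Mq-q|^2,\qquad\alpha=\varepsilon W/4 .$$

If $q(a)=0$, then $\eta_a=\frac\varepsilon2\nabla V$ satisfies (5). Otherwise, the rank condition provides $\chi$ with

$$\chi^\top G=-\tfrac2\varepsilon q^\top,\qquad\chi^\top f=\tfrac2\varepsilon|q|^2+(1-\tfrac\varepsilon2)W .$$

Thus $\chi^\top F=(1-\frac\varepsilon2)W+\frac2\varepsilon q^\top(q-Mq)$. Since $\|M\|\le1$, we have $|Mq-q|^2\le2q^\top(q-Mq)$. Hence $\eta_a=\nabla V+\chi$ satisfies (5), and the proof ends as in (a). ∎

### 3.2 Scheduler with a vanishing extension

When Assumption 2 fails, the integral of the control can serve as a clock. It moves whenever the control is nonzero, which is precisely when the input direction matters.

**Theorem 2.** *Let $f$, $G$ and $q$ be smooth and independent of $d$, and let Assumption 1 hold. Suppose that $Df(0)$ is invertible and that the Jacobian of $f+Gq$ at the origin is Hurwitz. For every $\varepsilon>0$ there is a continuous $\mu(x,z)$, with $\mu(0,0)=0$ and $|\mu|\le\varepsilon$, such that the system*

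$$\dot x=f+GS(t)u,\qquad\dot z=\tilde q(x,z):=q(x)+\mu(x,z),\qquad z\in\mathbb R^m,$$

*with nominal law $\tilde q$, satisfies Assumptions 1 and 2 for every $\mathcal K$. Hence, for each $\Lambda$, a law $u=N(x,z)\tilde q$ makes $(x,z)=0$ uniformly globally asymptotically stable. If $G(x)$ is everywhere injective and $\mathcal K\subset O(m)$, Theorem 1(b) also applies to the extended system.*

**Proof.** Let $\Phi_t$ be the flow of $f+Gq$. Both $\Phi_t$ and $D\Phi_t$ decay exponentially, uniformly on compact sets. Therefore

$$h(x):=\int_0^\infty q(\Phi_t(x))\,dt$$

is $C^1$, and $Dh\,(f+Gq)=-q$. Along the nominal extended loop, $\zeta:=z+h(x)$ satisfies $\dot\zeta=H\mu$, where $H:=I+Dh\,G$.

With $A=Df(0)$, $B=G(0)$ and $K=Dq(0)$,

$$\det H(0)=\det\bigl(I-K(A+BK)^{-1}B\bigr)=\frac{\det A}{\det(A+BK)}\ne0 .$$

Put $y:=G^\top\nabla V+H^\top\zeta$ and $\mu:=-\varepsilon y/\sqrt{1+|y|^2}$. The function $V+\frac12|\zeta|^2$ is positive definite and radially unbounded. Its nominal derivative is at most

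$$-W-\varepsilon|y|^2/\sqrt{1+|y|^2}.$$

This bound is negative definite, because $y=H(0)^\top z$ when $x=0$. So Assumption 1 holds.

Where $\tilde q\ne0$, all the velocities have the same nonzero $z$-component. Where $\tilde q=0$, the only velocity is the nominal one, which is nonzero away from the origin. This proves Assumption 2. For injective $G$, the nonzero $z$-component also gives the rank condition of Theorem 1(b). ∎

## 4. Minimal controller order

Consider now a known linear plant

$$\dot x=Ax+BSu,\tag{11}$$

where $(A,B)$ is stabilizable and $B$ is injective, with left inverse $B^+$. A *controller of order $p$* is

$$u=k(x,z),\qquad\dot z=g(x,z),\qquad z\in\mathbb R^p,$$

with $k$ and $g$ continuous and zero at the origin. Let $\operatorname{ord}(\mathcal K)$ be the least $p$ for which one controller makes $(x,z)=0$ globally asymptotically stable for every constant $S\in\mathcal K$. Set $\operatorname{ord}(\mathcal K)=\infty$ if there is no such controller.

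Let $C$ be a matrix of full row rank with kernel $\operatorname{Im}B$, and define

$$E:=\ker CA=\{x:Ax\in\operatorname{Im}B\},\qquad L:=B^+A|_E .$$

Stabilizability makes $CA$ surjective, so $\dim E=m$. Outside $E$, no input can stop the motion.

We use the classical index theorem: an asymptotically stable equilibrium of a continuous vector field on $\mathbb R^j$ has index $(-1)^j$ [16]. Uniqueness of solutions is not needed, by the converse Lyapunov theorem of [17].

**Lemma 2.** *For continuous $w$, the field $Ax+Bw(x)$ has no zero outside the origin if and only if $L+w$ has no zero on $E\setminus\{0\}$. In that case its index equals $\deg(L+w|_E)$, for an orientation of $E$ that is independent of $w$.*

**Proof.** Write $x=e+e'$, with $e\in E$ and $e'$ in a fixed complement. After the invertible map $(B^+,C)$ is applied, the field becomes $(B^+Ax+w(x),\,CAe')$. The second component vanishes only for $e'=0$. Replacing $x$ by $e+te'$, $t\in[0,1]$, in the first component therefore creates no new zero. At $t=0$ the field is the product of $L+w|_E$ and a fixed linear isomorphism. ∎

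### 4.1 General input matrices

Call $(A,B)$ *exceptional* if $\operatorname{Im}B$ is $A$-invariant and $A$ has an eigenvalue with positive real part. The next lemma supplies a nominal law that is almost zero on $E$.

Its proof uses Sourour's theorem [18]. A nonscalar invertible real matrix can be written as a product of two real matrices with any prescribed real eigenvalues, provided that the product of all these eigenvalues equals its determinant.

**Lemma 3.** *Suppose that $\det(-A)>0$ and that $(A,B)$ is not exceptional. For every $\delta>0$ there is $K$ such that $A+BK$ is Hurwitz and $|Kx|\le\delta|x|$ on $E$.*

**Proof.** If $\operatorname{Im}B$ is invariant, then $A$ has no eigenvalue with positive real part, and its action on $\mathbb R^n/\operatorname{Im}B$ is Hurwitz. A small negative multiple of $B^+$ suffices.

Assume that $\operatorname{Im}B$ is not invariant. We may apply arbitrarily small preliminary feedbacks, since these preserve $E$ and the sign of $\det(-A)$.

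Choose coordinates $(\bar x,y_1,y_2)$ in which $\operatorname{Im}B=\{\bar x=0\}$ and $E\cap\operatorname{Im}B=\{\bar x=0,\,y_1=0\}$. Then $\dim y_1\ge1$ and $\dot{\bar x}=\bar A\bar x+\bar By_1$, where $\bar B$ is injective and $(\bar A,\bar B)$ is stabilizable. Split $\bar x=(x_0,x_1)$ so that $\bar B=(0;I)$. Then

$$\dot x_0=A_{00}x_0+A_{01}x_1,$$

with $(A_{00},A_{01})$ stabilizable. The variables $x_0$ and $y_2$ may be absent. We make three changes.

- Replace $x_1$ by $x_1-Hx_0$, with $H$ chosen to make $A_{00}$ Hurwitz.
- Replace $y_1$ by $\dot x_1$. The new $y_1$ vanishes on $E$.
- Choose input coordinates such that $\dot y_i=A_{i2}y_2+u_i+(\text{terms in }x_0,x_1,y_1)$. A small feedback makes $(A_{12},A_{22})$ observable. Replace $y_2$ by $y_2-H'y_1$ and $u_2$ by $u_2-H'u_1$, with $H'$ chosen to make $A_{22}$ Hurwitz.

With $u_2=0$ and $\zeta=(x_0,y_2)$, the system reads

$$\dot\zeta=Q\zeta+P_1x_1+P_2y_1,\qquad\dot x_1=y_1,\qquad\dot y_1=R_0\zeta+R_1x_1+R_2y_1+u_1,$$

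where $Q$ is block triangular and Hurwitz. The feedback $u_1=-k\Gamma y_1$ vanishes on $E$. It gives the characteristic polynomial

$$\det(sI-Q)\,\det\bigl(s^2I+ks\Gamma-sR_2+Z(s)\bigr),$$

where $Z(s):=-R_1-R_0(sI-Q)^{-1}(P_1+sP_2)$ is bounded on $\operatorname{Re}s\ge0$.

Evaluation at $s=0$ gives $\det Z(0)>0$. If $\dim y_1\ge2$, a further small feedback makes $Z(0)$ nonscalar. We can therefore write $Z(0)=\Gamma\Gamma'$, where both factors have positive eigenvalues. This is trivial in dimension one and follows from Sourour's theorem otherwise.

Suppose that the loop is not Hurwitz along a sequence $k\to\infty$. There are then $s$ with $\operatorname{Re}s\ge0$ and unit vectors $v$, depending on $k$, such that

$$\bigl(s^2I+ks\Gamma-sR_2+Z(s)\bigr)v=0 .$$

If $ks$ has a subsequence converging to some $\lambda$, then $s\to0$ along it, and $\Gamma(\lambda I+\Gamma')$ is singular with $\operatorname{Re}\lambda\ge0$. This is impossible. Otherwise $|ks|\to\infty$, and division by $ks$ gives $((s/k)I+\Gamma)v\to0$. This is also impossible, because $(\lambda I+\Gamma)^{-1}$ is bounded on $\operatorname{Re}\lambda\ge0$. Hence every large $k$ is stabilizing. ∎

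**Theorem 3.** *Let $(A,B)$ be stabilizable, with $B$ injective, and let $\kappa\ge1$.*

1. *If $\det A=0$, then $\operatorname{ord}(\mathcal K_\kappa)=\infty$.*
2. *If $\det(-A)<0$, then $\operatorname{ord}(\mathcal K_\kappa)=1$.*
3. *If $\det(-A)>0$ and $(A,B)$ is not exceptional, then $\operatorname{ord}(\mathcal K_\kappa)=0$.*
4. *If $\det(-A)>0$ and $(A,B)$ is exceptional, then $\operatorname{ord}(\mathcal K_\kappa)\le1$, with equality for all sufficiently large $\kappa$.*

*For any given $\Lambda$, the upper bounds are attained by controllers that are uniformly exponentially stabilizing for all $\Lambda$-admissible $S(\cdot)$.*

Case 4 cannot occur for $m=1$, since an exceptional single-input pair has exactly one eigenvalue outside the open left half-plane, and that eigenvalue is positive.

**Proof.** *Order zero in case 3.* Take $q=Kx$ from Lemma 3, with $\kappa^2\|B\|\delta<\|A^{-1}\|^{-1}$. Outside $E$, every $v\in P(x)$ satisfies $Cv=CAx\ne0$. On $E\setminus\{0\}$, every $v\in P(x)$ satisfies

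$$|v-Ax|\le\kappa^2\|B\|\delta|x|<|Ax| .$$

So Assumption 2 holds, and the smooth wrapper of Theorem 1 gives a continuous static controller.

*Order one when $\det A\ne0$.* Let $b=Be_1$. Heymann's lemma [19], applied on the controllable subspace, gives $K_0$ such that $(A+BK_0,b)$ has the same controllable subspace as $(A,B)$. This property holds wherever a certain nonzero polynomial in $K_0$ does not vanish. We may therefore take $K_0$ so small that $\kappa^2\|B\|\|K_0\|<\|A^{-1}\|^{-1}$.

Then $A':=A+BK_0$ is invertible. By the Hautus test, the system $\dot x=A'x+bw$, $\dot z=w$ is stabilizable. Let $w=k_1^\top x+k_2z$ stabilize it; necessarily $k_2\ne0$. Append $\dot z=w$ to (11) and take $q=K_0x+e_1w$.

Where $w\ne0$, the $z$-component of the velocity verifies (4). Where $w=0$ and $(x,z)\ne0$, we have $x\ne0$. The $x$-component of each velocity is then within $\kappa^2\|B\|\|K_0\||x|<|Ax|$ of $Ax$. So Theorem 1 applies again.

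*No finite order when $\det A=0$.* Choose $c\neq0$ with $c^\top A=0$. By stabilizability, $c$ can be scaled so that $v:=B^\top c$ is a unit vector. Put

$$R=I-2vv^\top\in O(m),\qquad T=I-2Bvc^\top .$$

Then $TA=A$, $TB=BR$ and $\det T=-1$. For any controller, the closed-loop field for $S=R$ is $\operatorname{diag}(T,I)$ times the field for $S=I$. Their indices are opposite, so they cannot both be asymptotically stable.

*Obstructions to order zero.* Let $\det A\ne0$, and suppose that a static law $u(x)$ works. By Lemma 2, for every $R\in O(m)$ the map $L+\kappa Ru$ has no zero on $E\setminus\{0\}$ and has degree $(-1)^n$. We claim that

$$\kappa|u(x)|<|Lx|\qquad\text{on }E\setminus\{0\}.\tag{12}$$

For $m=1$, a nonzero degree determines the sign on each half-line. Thus $Lx+\kappa u$ and $Lx-\kappa u$ have the same sign, which is (12).

For $m\ge2$, equality in (12) is excluded because $O(m)$ is transitive on spheres. Since $E\setminus\{0\}$ is connected, the only alternative to (12) is the reverse inequality everywhere. The degree would then be $\det R\cdot\deg(u|_E)$, which cannot equal $(-1)^n$ for all $R$.

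By (12), $\deg L=(-1)^n$. Lemma 2 with $w=0$ gives $\det(-A)>0$, and this completes case 2.

In case 4, $E=\operatorname{Im}B$, the closed-loop field is tangent to $E$, and $A|_E$ has an eigenvalue with positive real part. For a generic small $a>0$, the Lyapunov equation of $A|_E-aI$ yields a quadratic form $U$ on $E$, positive somewhere, with $\nabla U^\top Ax=2aU+|x|^2$. Take $S=I$. If $\kappa$ exceeds a constant depending only on $(A,B)$, then (12) gives $\dot U\ge2aU$ along solutions in $E$. The origin is then unstable. ∎

### 4.2 Finitely many input matrices

For $m\ge2$, the proof of (12) used the whole orthogonal group. The obstruction disappears for finite sets such as $\mathscr S_m$, at least under a rank condition.

**Theorem 4.** *Let $m\ge2$. Suppose that $(A,B)$ is stabilizable, $\det A\ne0$ and $\operatorname{rank}[B\ \ AB]=2m$. For every finite set $\mathcal K$ of invertible matrices, one static, globally Lipschitz feedback makes (11) globally exponentially stable for every constant $S\in\mathcal K$.*

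**Proof.** Call a map $w$ *regular* if it is smooth outside the origin and $w(2x)=2w(x)$. Regular maps are globally Lipschitz. In this proof, *stable* means globally exponentially stable.

A regular field is stable if and only if it has a strict Lyapunov function $V$ that is smooth outside the origin and satisfies $V(2x)=4V(x)$. Sufficiency follows from compactness of a shell. For necessity, take $V(x)=\int_0^T|\Phi_t(x)|^2dt$, where $\Phi_t$ is the flow and $T$ is large.

*Step 1: a common law with the correct degrees.* Since $L$ is invertible, there is a unit vector $e\in E$ for which the points $-S^{-1}Le$, $S\in\mathcal K$, are distinct and nonzero. Surround them by small disjoint closed balls $O_S$ that avoid $0$. Choose a cap around $e$, in the unit sphere of $E$, on which $-S^{-1}Lx\in O_S$ for all $S$.

Let $u_0$ vanish on the sphere outside the cap. On the cap, let $u_0$ be a smooth map into $\mathbb R^m\setminus\bigcup_SO_S$ that vanishes near the boundary and winds $j_S$ times around $O_S$. Since $m\ge2$, any integers $j_S$ can be realized by joining small spheres around the balls to $0$. Additivity of the degree gives

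$$\deg(S^{-1}L+u_0)=\deg(S^{-1}L)+j_S .$$

Choose the $j_S$ so that $\deg(L+Su_0)=(-1)^n$ for every $S$. Extend $u_0$ to a positively homogeneous regular map on $\mathbb R^n$.

*Step 2: individual stabilizers that agree near $E$.* Fix $S$, and let $A+BK$ be Hurwitz. By Lemma 2, $L+K$ and $L+Su_0$ have the same degree on $E$. By Hopf's theorem, they are homotopic through nonvanishing maps on the unit sphere of $E$. Discretizing, smoothing and extending this homotopy gives positively homogeneous regular maps

$$w^0=K,\ w^1,\ \dots,\ w^J=Su_0,\qquad J\ge1,$$

such that the segment from $Lx+w^j(x)$ to $Lx+w^{j+1}(x)$ avoids $0$ for every $x\in E\setminus\{0\}$.

Suppose that $w$ is regular and positively homogeneous, equals $w^j$ on $E$, and makes $Ax+Bw$ stable. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put

$$w_\delta:=w+\chi\Bigl(\frac{|CAx|}{\delta|x|}\Bigr)(w^{j+1}-w).$$

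We show that $Ax+Bw_\delta$ is stable for small $\delta$. Choose $T$ such that $|x(T)|\le|x(0)|/4$ under $w$. By homogeneity, it suffices to prove $|x(T)|\le1/2$ under $w_\delta$ for all unit initial states.

Otherwise, there are violating solutions for a sequence $\delta\to0$. The fields have a common linear bound, so a subsequence converges uniformly on $[0,T]$ to a nonvanishing Lipschitz curve $x(\cdot)$. Uniform limits of solutions of an upper semicontinuous inclusion with compact convex values are again solutions [20]. Applied to shrinking cones around $E$, this shows that, almost everywhere,

- $\dot x=Ax+Bw(x)$ when $x\notin E$;
- $\dot x\in B\,[Lx+w^j,\,Lx+w^{j+1}]\subset\operatorname{Im}B\setminus\{0\}$ when $x\in E$.

On the other hand, $\dot x\in E$ at almost every time at which $x\in E$. The rank condition gives $E\cap\operatorname{Im}B=\{0\}$, so these times form a null set. Thus $x(\cdot)$ is a solution under $w$ with $|x(0)|=1$ and $|x(T)|\ge1/2$, a contradiction.

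After $J$ such modifications we obtain a regular $w_S$ such that $Ax+Bw_S$ is stable and $w_S=Su_0$ on a conic neighborhood of $E\setminus\{0\}$.

*Step 3: a dither driven by the state.* Let $\Omega$ be a small ball, disjoint from its dilates $2^j\Omega$, $j\ne0$. Suppose that $c^\top B=0$ and that $\varrho(x):=c^\top Ax$ does not vanish on $\Omega$. For a map $Z$ supported in $\Omega$, write $Z^\sharp(x):=\sum_{j\in\mathbb Z}2^jZ(2^{-j}x)$.

Let $Z$ be smooth, compactly supported in $\Omega$ and valued in $\operatorname{Im}B$. Let $y$ be a linear form, let $X=Ax+Bw(x)$ be regular, and put $\varphi:=\omega c^\top x+y(x)$. We claim that, for all large $\omega$,

$$X-\Bigl(\frac{y(Z)}{2\varrho}Z\Bigr)^{\sharp}\ \text{ stable}\quad\Longrightarrow\quad X+\bigl(\sqrt\omega\,\cos\varphi\;Z\bigr)^\sharp\ \text{ stable}.\tag{13}$$

Let $V$ be a Lyapunov function for the first field, as above. On $\Omega$, define $h:=\nabla V^\top Z/\varrho$ and

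$$\tilde V:=V-\frac{h\sin\varphi}{\sqrt\omega}+\frac{h\,y(Z)\sin2\varphi-(\nabla h^\top Z)\cos2\varphi}{4\omega\varrho}.$$

Along the second field, $\dot\varphi=\omega\varrho+\sqrt\omega\,y(Z)\cos\varphi+O(1)$. Up to errors $O(\omega^{-1/2})$, the derivatives of the three terms of $\tilde V$ are

$$\begin{aligned}
&\nabla V^\top X+\sqrt\omega\,\varrho h\cos\varphi,\\
&-\sqrt\omega\,\varrho h\cos\varphi-h\,y(Z)\cos^2\varphi-\tfrac12(\nabla h^\top Z)\sin2\varphi,\\
&\tfrac12h\,y(Z)\cos2\varphi+\tfrac12(\nabla h^\top Z)\sin2\varphi .
\end{aligned}$$

Their sum is $\nabla V^\top X-\frac12h\,y(Z)$, which is the derivative of $V$ along the first field. The correction $\tilde V-V$ is $O(\omega^{-1/2})$ and has compact support in $\Omega$. Extending it with degree two to the dilates of $\Omega$ gives a strict Lyapunov function for large $\omega$. This proves (13).

*Step 4: merging the stabilizers.* Choose a basis $v_1,\dots,v_m$ of $\mathbb R^m$ such that each map $S\mapsto Sv_i$ is injective on $\mathcal K$. Expand $w_S-Su_0$ in the basis $(Sv_i)$. By interpolation, each coefficient is a polynomial in $Sv_i$ whose coefficients are regular functions of $x$, independent of $S$ and zero near $E\setminus\{0\}$.

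A dilation-invariant partition of unity now writes $Ax+Bw_S$ as $Ax+BSu_0$ plus finitely many terms

$$\bigl(g(x)\,\pi(Sv)\,BSv\bigr)^\sharp.\tag{14}$$

Here $v$ is a basis vector, $\pi$ is a monomial, and $g$ is smooth, independent of $S$, and compactly supported in a ball $\Omega$ as in Step 3.

If $\pi=1$, the term (14) is produced by the common feedback $(gv)^\sharp$. Otherwise write $\pi(s)=s_l\tilde\pi(s)$. Let $y(x)=(B^+x)_l$, and let $\alpha$ be a smooth function, compactly supported in $\Omega$, that equals $1$ on the support of $g$. The fields

$$Z_S^\pm:=\bigl(\alpha\pm\tfrac12\varrho\,g\,\tilde\pi(Sv)\bigr)BSv$$

satisfy

$$\frac{y(Z_S^+)}{2\varrho}Z_S^+-\frac{y(Z_S^-)}{2\varrho}Z_S^-=g\,\pi(Sv)\,BSv .$$

Apply (13) first to $(-y,Z_S^+)$ and then to $(y,Z_S^-)$. Since $\mathcal K$ is finite, each application can use one frequency for all $S$. All the closed loops remain stable, and (14) is replaced by finitely many terms of the same form with monomials $1$ and $\tilde\pi$.

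The degrees decrease, so the procedure terminates. The closed loops are then $Ax+BSu(x)$ for a single regular $u$. ∎

**Corollary 1.** *Let $n\ge4$ and $m\ge2$. For every $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ outside a proper algebraic set, one static, globally Lipschitz feedback globally exponentially stabilizes (11) for all constant $S\in\mathscr S_m$. Here $B$ need not be injective, so the case $m\ge n$ of [1] is included.*

**Proof.** Keep the first two columns $B'$ of $B$, and set the other inputs to zero. Theorem 4 applies with $\mathcal K=\mathscr S_2$ if $\det A\ne0$, $(A,B')$ is controllable and $\operatorname{rank}[B'\ \ AB']=4$. These conditions define a Zariski-open set. It is nonempty, since it contains the cyclic shift $A$ with $B'=[e_1\ \ e_3]$. ∎

### 4.3 Comparison between the designs

The wrappers of Section 3 multiply a nominal law by a bounded matrix and tolerate time-varying directions. The feedback of Theorem 4 does not require $\det(-A)>0$. However, it is established only for constant $S$, and it may use large amplitudes.

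The schedulers of [1] do not need Assumption 2, and their recovery is exact after trapping. Theorem 1 instead gives uniform asymptotic stability and overshoot at most $1+\varepsilon$, with no variable to reset. Its stripes become finer near the origin, and it may chatter. We make no claim about its performance under measurement noise.

## 5. Examples

### 5.1 Oscillator with negative damping

Consider

$$\ddot y-\tfrac14\dot y+y=s(t)u,\qquad s(t)\in\{-1,1\}.$$

No static linear law stabilizes both signs, because the two closed-loop traces sum to $1/2$.

Take $q=-\frac54\dot y$ and $V=y^2+y\dot y+\dot y^2$, so that $\dot V=-V$ in the nominal loop. Write $y=r\sin\vartheta$ and $\dot y=r\cos\vartheta$. For a positive integer $j$, the law

$$u=-\tfrac54\,\dot y\;\operatorname{sign}\sin\bigl(j(2\ln V+\vartheta)\bigr)\tag{15}$$

is a single-valued function of the state.

Every solution satisfies $\ddot y+y=c(t)\dot y$ with $c(t)\in[-1,\frac32]$. Hence $\dot\vartheta=1-c\sin\vartheta\cos\vartheta\ge\frac14$. Under correct compensation $c=-1$, and $\theta:=2\ln V+\vartheta$ satisfies $\dot\theta\le-\frac12$. So $\theta$ gains at most $\pi/j$ on any interval on which $s$ is constant. If $n_s(t)$ counts the sign changes in $[0,t]$, then

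$$V(t)\le V(0)\exp\Bigl(-\frac t8+\frac{\pi\,(n_s(t)+1)}{2j}\Bigr).$$

Thus the static law (15) is exponentially stabilizing for any prescribed average dwell time, once $j$ is large enough.

### 5.2 Unstable scalar plant

For $\dot x=x\pm u$ one has $\det(-A)<0$, so the minimal order is one. The nominal extension $q=-4x+z$, $\dot z=q$ has a double pole at $-1$ and satisfies Assumption 2. A smooth wrapper $u=N(x,z)q$ therefore drives both $x$ and $z$ to zero exponentially, for either sign.

### 5.3 Roll reversal

Without its disturbance, the roll model used in [1] is $\dot\phi=\omega$, $\dot\omega=L_p\omega\pm|L_{\delta_a}|\delta_a$. Here $\det A=0$. By Theorem 3, no continuous time-invariant controller, of any order, makes the closed-loop origin globally asymptotically stable for both signs. This plant needs a different kind of controller or a weaker objective, such as the convergence to an equilibrium set obtained in [1].

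## 6. Conclusions

The scheduling variable of a modular sign compensator can be read from the state whenever the possible velocities cannot average to zero. The resulting wrapper is static and uniformly stabilizing, and it preserves the control magnitude for orthogonal uncertainty.

For known stabilizable linear plants with general input-matrix uncertainty, one controller state suffices whenever any finite number does. Outside the exceptional class, the sign of $\det(-A)$ decides whether that state is needed. For constant actuator signs, almost every plant with at least four states and two inputs needs no controller state.

Three questions remain open: the exceptional case for small $\kappa$, the minimal order for $\mathscr S_m$ on the plants not covered above, and the tradeoff between stripe width and measurement noise.
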